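# Clustering Dictators: How Many Restarts Does Lloyd's Method Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ackerman, Ben-David, Loker and Sabato proved that Lloyd's method with random initial centers resists the addition of a small set of points to well-clusterable data. Their guarantee requires about $(e/\rho)^k$ restarts, where $\rho$ is the ratio of the smallest cluster size to the average cluster size. We show that the base $e/\rho$ is optimal for every fixed $\rho$, even against a single added point.

With fewer restarts, one point can overturn almost the entire output. For every $\delta<1$ and all large $k$, we construct high-dimensional Euclidean data with $k$ equal, arbitrarily well-separated clusters on which one added point changes the output on a $\delta$ fraction of all pairs, with high probability, despite $e^{\Omega(k)}$ restarts. We call such a point a *dictator*.

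We also bound the damage from above. For equal clusters whose separation grows with $k$, we determine the worst limiting distance between the output and the true clustering exactly for up to $1.28^k$ restarts, and within a factor of four for every larger base below $e$.

## 1 Introduction

How many times must Lloyd's method be restarted before no single data point can control its output? The question arises from the work of Ackerman, Ben-David, Loker and Sabato [1], who classify algorithms by whether a small added set, an *oligarchy*, can change their behavior on well-clusterable data. Lloyd's method appears on both sides of their classification. With furthest-centroid initialization it admits oligarchies of $k-1$ points. With random initialization it prohibits them, provided that the best of exponentially many runs is returned.

There is good reason to suspect that the exponential is an artifact of the proof. The argument waits for a run that places one center in every cluster and therefore recovers all clusters exactly. Robustness asks for much less. It compares two outputs by the fraction of pairs on which they disagree, and any two partitions without a large part are close in this sense. Moreover, one point in a bounded region barely moves the mean of a large cluster.

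We show that the exponential is necessary, and that the bound of [1] has the right base. In our examples the output on the original data has only small parts. After one point is added, a prescribed fraction of the data is merged into a single part. With $e^{ck}$ restarts, this fraction approaches one as $c$ approaches zero. The point is chosen before the random centers are drawn, and the clusters may be arbitrarily large and arbitrarily well separated. The examples are worst-case constructions: their dimension is proportional to the number of points, and they contain a deliberate near-tie.

The size of the merged part is governed by the large-deviation rate of an occupancy problem. For equal clusters we prove an upper bound in terms of the same rate, which matches the construction for up to $1.28^k$ restarts. We also show that, on equal and well-separated clusters, furthest-centroid initialization resists any $o(k)$ added points. Thus, for small oligarchies and subexponentially many restarts, the two initializations exchange the places they hold in [1].

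Sections 2 and 3 cover related work and definitions, and Section 4 states the results. Section 5 constructs the dictator. Section 6 proves the upper bounds.

## 2 Previous Work

The closest result is the following guarantee, stated in the notation of Section 3.

**Theorem 2.1** ([1], Theorem 5.8 in the manuscript version)**.** *Let $X=Y\cup O$ have diameter at most 1. Suppose that $Y$ has an $\alpha$-separable, $\beta$-balanced $k$-clustering of diameter $s>0$, with $\alpha\ge3$, whose smallest cluster has size $m\ge\frac{2|O|}{(\alpha-1)s}$. If $n\ge\left(\frac{e|X|}{km}\right)^k\log(2/\epsilon)$, then with probability at least $1-\epsilon$,*
$$\Delta(\mathcal A_n(Y),\mathcal A_n(X)|Y)\le\frac8{\alpha^2}\Big(1+\frac{4|O|}{s^2|Y|}\Big)+2\beta^2k.$$

Exponential lower bounds are known for other goals. Awasthi et al. [3] show that Lloyd's method can fail at exact recovery with probability exponentially close to one, at arbitrarily large separation. Jin et al. [8] show that randomly initialized EM can need $e^{\Omega(k)}$ restarts to reach a near-optimal likelihood. Neither result implies a failure of robustness. They do not compare two inputs, and errors confined to bounded groups of equal clusters affect only an $O(1/k)$ fraction of pairs. We know of no earlier lower bound on the number of restarts needed for robustness.

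A sufficiently distant outlier can force $k$-means to merge clusters; see Hennig [7]. The diameter bound of [1], which we retain, excludes this effect. Bubeck, Meilă and von Luxburg [4] study how initialization affects the stability of Lloyd's method, without an adversary.

We use several familiar ideas. Well-separated simplices appear in the lower bound of Arthur and Vassilvitskii [2], who also use the fact that a data point can replace a mean at twice the cost. In high dimension, a point's own contribution to its center can hold it in place, an effect analyzed by Lederman et al. [9]. Large deviations for occupancy problems are classical [5], and we derive the estimates that we need. Section 6.2 uses Gonzalez's observation on furthest-first traversal [6].

## 3 Notation and Definitions

Data sets are finite subsets of a Euclidean space. We write $\mu(S)$ for the mean of $S$. The cost of a partition $P$ is
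$$\mathrm{COST}(P)=\sum_{S\in P}\sum_{y\in S}\|y-\mu(S)\|^2=\sum_{S\in P}\frac1{|S|}\sum_{\{y,z\}\subseteq S}\|y-z\|^2 .\tag{1}$$
The restriction of $P$ to $Y$ is denoted $P|Y$. Neither restricting nor refining a partition increases its cost.

The next notions are from [1]. The *Hamming distance* $\Delta(P,P')$ is the fraction of unordered pairs that lie together in exactly one of $P$ and $P'$. The *diameter* $s$ of a clustering $C$ of $Y$ is its largest within-cluster distance. The clustering is *$\alpha$-separable* if all between-cluster distances exceed $\alpha s$, and *$\beta$-balanced* if no cluster has more than $\beta|Y|$ points. The set $Y$ is *$\delta$-robust* to $O$ under $\mathcal A$ if $\Delta(\mathcal A(Y),\mathcal A(Y\cup O)|Y)\le\delta$.

We reserve *cluster* for a part of $C$, and use *cell* for a part computed by an algorithm.

**Definition 3.1** (Randomized Lloyd)**.** *A* run *draws $k$* seeds *independently and uniformly from the input and uses them as centers. It assigns each point to its nearest center, producing a partition $P^0$. It then moves each center to the mean of its cell and reassigns the points, producing $P^1,P^2,\dots$, until the partition stops changing. The algorithm $\mathcal A_n$ returns the cheapest output of $n$ independent runs.*

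Ties go to the center of lowest index, and the center of an empty cell stays in place. The final cost of a run is at most the sum of squared distances from the points to their nearest seeds. A cluster is *seeded* if it contains a seed.

**Definition 3.2** (Covering rate)**.** *For $0<\rho\le1$ and $1-\rho<\gamma<1$, let*
$$I_\rho(\gamma)=\sup_{\lambda>0}\Big\{1+\ln\lambda-\lambda-\frac{1-\gamma}{\rho}\ln\big(1-e^{-\rho\lambda}\big)\Big\}.\tag{2}$$

This rate measures how unlikely a run is to seed every member of a family of clusters that have mass $\rho/k$ each and $1-\gamma$ in total. Taking $\lambda=1$ shows that it is positive. All asymptotic notation refers to $k\to\infty$.

## 4 Main Results

Our main theorem shows that, below the covering rate, one point can merge a $\gamma$ fraction of the data.

**Theorem 4.1.** *Fix $\rho\in(0,1]$, $\gamma\in(1-\rho,1)$ and $0<c<I_\rho(\gamma)$. For all large $k$ and every $\alpha\ge1$, there are a data set $Y$ and a point $o$ in dimension $O(|Y|)$, with $X=Y\cup\{o\}$ of diameter at most 1, such that the following hold.*

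*(a) $Y$ has an $\alpha$-separable, $O(1/k)$-balanced $k$-clustering $C$ of diameter $s=\Omega(1/(\alpha k^2))$. Its smallest cluster has size $m=(\rho+o(1))|Y|/k$, and $s^2m\to\infty$. If $\rho=1$, all clusters have the same size.*

*(b) For each $1\le n\le e^{ck}$, with probability $1-o(1)$, every cell of $\mathcal A_n(Y)$ has $o(|Y|)$ points, while some cell of $\mathcal A_n(X)$ has at least $(\gamma-o(1))|Y|$ points. In particular, $\Delta(\mathcal A_n(Y),C)=o(1)$ and*
$$\Delta(\mathcal A_n(Y),\mathcal A_n(X)|Y)\ge\gamma^2-o(1).$$

*The size of $Y$ can be taken to be $O(\alpha^2k^{10})$, or arbitrarily large. The asymptotic estimates are uniform in $\alpha$, $n$ and $|Y|$.*

Part (b) holds however the randomness of the two executions is coupled. Taking $\rho=1$ and $\gamma$ close to 1 brings the distance arbitrarily close to its maximum value of 1. Taking $\gamma$ at the other end of its range shows that the base in Theorem 2.1 is optimal.

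**Corollary 4.2.** *Fix $\rho\in(0,1]$ and $1<a<e/\rho$. There are a constant $\delta>(1-\rho)^2$ and instances $(Y,o)$ with $km/|Y|\to\rho$ on which, with probability $1-o(1)$, $Y$ is not $\delta$-robust to $\{o\}$ under $\mathcal A_n$ for any given $n\le a^k$. On the same instances, Theorem 2.1 gives $O(1/k)$-robustness with probability $1-o(1)$ using $(e/\rho+o(1))^k$ restarts.*

*Proof.* As $\gamma\downarrow1-\rho$, the expression in (2) tends to
$$1+\ln\lambda-\lambda-\ln(1-e^{-\rho\lambda})\ge\ln(e/\rho)-\lambda.$$
Hence $I_\rho(\gamma)>\ln a$ for all $\gamma$ close enough to $1-\rho$. Apply Theorem 4.1 with such a $\gamma$ and $\alpha=k$. By part (a), Theorem 2.1 applies with $\epsilon=1/k$ and gives the stated bound. □

For equal clusters, the covering rate also limits the damage. Given $\gamma\in(0,1)$, let $\lambda_\gamma$ be the unique positive solution of
$$\gamma\lambda+(1-\gamma)\frac{\lambda}{1-e^{-\lambda}}=1,\tag{3}$$
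and set $\Gamma(\gamma)=\gamma\max\{1,2e^{-\lambda_\gamma}\}\le2\gamma$. The left side of (3) increases with $\lambda$. Evaluating it at $\ln2$ shows that $\Gamma(\gamma)=\gamma$ whenever $\gamma\ge\gamma_0:=2-1/\ln2\approx0.557$.

Call a sequence of instances $X=Y\cup O$, indexed by $k$, *regular* if $X$ has diameter at most 1 and $Y$ has an $\alpha$-separable clustering $C$ of diameter $s>0$ into $k$ equal clusters, where
$$\alpha\to\infty\qquad\text{and}\qquad |O|=o(\alpha^2s^2|Y|).$$
For equal clusters, these two conditions say exactly that the bound on $\Delta$ in Theorem 2.1 tends to zero.

**Theorem 4.3.** *Fix $\gamma\in(0,1)$ and $c>I_1(\gamma)$. On every regular sequence, if $n\ge e^{ck}$, then with probability $1-o(1)$,*
$$\Delta(\mathcal A_n(X)|Y,C)\le\Gamma(\gamma)^2+o(1).$$

The function $I_1$ is a decreasing bijection of $(0,1)$ onto itself. Indeed, it is an attained supremum of strictly decreasing affine functions of $\gamma$, each at most $1-\gamma$. It is therefore continuous and strictly decreasing, and it tends to 0 at 1. It tends to 1 at 0 by the proof of Corollary 4.2. Let $\gamma(c)$ denote its inverse.

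**Corollary 4.4.** *Fix $c\in(0,1)$ and let $n=e^{(c+o(1))k}$. Let $\delta(c)$ be the infimum of the constants that bound $\Delta(\mathcal A_n(X)|Y,C)$ with probability $1-o(1)$ on every regular sequence. Then*
$$\gamma(c)^2\le\delta(c)\le4\gamma(c)^2,\qquad\text{and}\qquad\delta(c)=\gamma(c)^2\ \text{ if }\ e^c\le1.28.$$
*The corresponding infimum for $\Delta(\mathcal A_n(Y),\mathcal A_n(X)|Y)$ lies between $\gamma(c)^2$ and $2\delta(c)$. Both lower bounds hold with $|O|=1$.*

*Proof.* Apply Theorem 4.1 with $\rho=1$, $\alpha=k$ and $\gamma\uparrow\gamma(c)$, and Theorem 4.3 with $\gamma\downarrow\gamma(c)$. Taking $\lambda=\ln2$ in (2) gives $I_1(\gamma_0)\ge\ln(e^2\ln2/4)>\ln1.28$. So $e^c\le1.28$ implies $\gamma(c)>\gamma_0$. The bound $2\delta(c)$ follows from the triangle inequality, since a sequence remains regular when $O$ is removed. □

We do not know whether $\delta(c)=\gamma(c)^2$ for all $c$.

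Our last result shows that the oligarchies of size $k-1$ found in [1] for furthest-centroid initialization cannot be reduced to size $o(k)$ when the clusters are equal and $\alpha\to\infty$.

**Theorem 4.5.** *Let $Y$ have an $\alpha$-separable clustering of positive diameter into $k$ equal clusters, with $\alpha\ge2$. Under one run of Lloyd's method with furthest-centroid initialization, $Y$ is $\delta$-robust to every set $O$, where*
$$\delta=\frac8{\alpha^2}+\frac{36|O|+2}{k}.$$

## 5 Few Restarts Admit Dictators

This section proves Theorem 4.1. The construction has four kinds of clusters.

- The *body* clusters hold a $\gamma$ fraction of the data. They are the ones to be merged.
- A *mirror* is a distant cluster containing a miniature copy of the body. An unseeded mirror is divided among all seeds of the body, and pulls all of them away at once.
- The *anchors* lie near the body. Once the body has lost its centers, the anchors' centers are almost tied for it. They share it on $Y$, and the dictator makes one of them win all of it.
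- The *decoys* lie furthest away and dominate the cost. Restarts are therefore spent on seeding decoys, whatever happens to the body.

### 5.1 The data set

Let $x=(1-\gamma)/\rho\in(0,1)$. There are $j=\lfloor xk\rfloor$ decoys, $r=\lceil k^{3/4}\rceil$ anchors, $r$ mirrors and $b=k-j-2r$ body clusters. We take $k$ large enough that $b\ge r\ge5$.

Let $M\ge\alpha^2k^9$ be a multiple of $b$. Each decoy has $m=\lceil M\rho(1-x)/\gamma\rceil\le M$ points, and every other cluster has $M$ points. Then $|Y|\sim kM(1-x)/\gamma$. Hence $km/|Y|\to\rho$, and the body has $(\gamma+o(1))|Y|$ points. If $\rho=1$, then $m=M$.

There are $H=\lceil k^{1/8}\rceil$ *labels*. Distribute them as evenly as possible among the body clusters, and do the same for the anchors and for the decoys.

Divide each body cluster into *bundles* of $b$ points. This gives $M$ bundles in all, and each mirror contains one *image* of each bundle. A bundle $B$ and its images inherit the label of the body cluster $i(B)$ that contains $B$.

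Set
$$\sigma=\frac1{3\alpha},\qquad R^2=1+\frac1r,\qquad L=4k,\qquad K=\frac{|X|}m=O(k),\qquad\Lambda=4LK.$$
Take an orthonormal system with a vector $e_i$ for each cluster, $f_B$ for each bundle, $f_y$ for each point of an anchor or decoy, and $z_g$ for each label. A point of cluster $i$ with label $g$ is placed as follows, where $\tau>0$ is small.

| Point | Position |
|---|---|
| body point in bundle $B$ | $e_i+\sigma f_B+\tau z_g$ |
| anchor point $y$ | $Re_i+\sigma f_y+\tau z_g$ |
| image of $B$ in a mirror | $Le_i+\sigma f_B+\tau z_g+\tau e_{i(B)}$ |
| decoy point $y$ | $\Lambda e_i+\sigma f_y+\tau z_g$ |

The dictator is
$$o=\frac Rr\sum_{\text{anchors }i}e_i.$$

To make the points distinct, give each $y\in X$ one further coordinate, in a direction of its own, with value $\varepsilon\sqrt{\omega_y}$. Here the numbers $\omega_y\in(0,1)$ are linearly independent over $\mathbb Q$. The function $\varphi(S)=|S|^{-2}\sum_{y\in S}\omega_y$ is then injective on nonempty sets. We call the configuration with $\tau=\varepsilon=0$ the *coarse* one.

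**Lemma 5.1.** *There are arbitrarily small $\tau,\varepsilon>0$ such that, for all $y\in X$ and all nonempty $S,S'\subseteq X$, the following rules determine which of $\mu(S)$ and $\mu(S')$ is closer to $y$.*

1. *A strict comparison in the coarse configuration is decisive.*
2. *Otherwise, a strict comparison at $\varepsilon=0$ is decisive.*
3. *Otherwise, if $y\notin S\cup S'$, the set with smaller $\varphi$ has the closer mean.*

*Proof.* There are finitely many comparisons. By continuity we can choose $\tau$, and then $\varepsilon$, so that strict inequalities persist. For $y\notin S$, the last coordinates add $\varepsilon^2(\omega_y+\varphi(S))$ to $\|y-\mu(S)\|^2$, which gives rule 3. □

In the coarse configuration, clusters have diameter $\sqrt2\sigma$ and are at least $\sqrt2$ apart. So $C$ is $\alpha$-separable for small $\tau$ and $\varepsilon$. Dividing all coordinates by $2\Lambda=O(k^2)$ gives diameter at most 1, with $s=\Omega(1/(\alpha k^2))$ and $s^2m=\Omega(k^5)$. This proves part (a) and the claims about size and dimension.

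Scaling does not affect the algorithm, so we work with the unscaled points. Distance computations below are in the coarse configuration unless we say otherwise. A point $y$ chooses the center $p$ with the lowest *score* $\|p\|^2-2\langle y,p\rangle$.

### 5.2 A single run

Let the input be $Y$ or $X$. Let $u$ be the number of unseeded decoys, and let $U_g$ be the union of those with label $g$. The first lemma holds for every choice of seeds.

**Lemma 5.2.** *Each nonempty $U_g$ is assigned to one center in $P^0$ and stays with that center. The final cost is at least $m\Lambda^2(u-H)$.*

*Proof.* At $\varepsilon=0$, all points of $U_g$ have the same distances to the seeds. By rule 3 and the lowest-index convention, they choose the same seed.

Suppose that $U_g$ has so far stayed with one center, whose current cell is $S$. Let $y\in U_g$ lie in decoy $i$. This decoy makes up a fraction $\eta=m/|S|\ge1/K$ of $S$, and no decoy makes up more. So the component of $\mu(S)$ in the decoy directions has squared norm at most $\eta\Lambda^2$. Bounding the contribution of the other directions by $4L^2$ gives
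$$\|y-\mu(S)\|^2\le\Lambda^2(1-2\eta+\eta)+4L^2<\Lambda^2.$$
Every other center has $e_i$-coordinate zero and is at distance at least $\Lambda$. Thus $y$ stays.

If $U_g$ consists of $u_g\ge1$ decoys, its cost in the decoy directions is $m\Lambda^2(u_g-1)$. Summing over $g$ gives the bound. □

**Definition 5.3** (Good run)**.** *A run is* good *if the following hold.*

- *The seeds are distinct, none is $o$, and no two lie in the same bundle.*
- *Some mirror is unseeded.*
- *Every label has at least two body seeds, an anchor with exactly one seed, and an unseeded decoy.*

In a good run, the *sink* of label $g$ is the body seed of that label with the least $\omega$. The other body seeds are *carriers*. We keep these names for the centers as they move. An *anchor cell* is the cell of a center seeded in an anchor. The *core* consists of the body, the anchors, and $o$ if it is present.

Call a cell *pure* if it is a nonempty subset of one anchor or one decoy. A point $y$ of a pure cell $S$ stays there in the next assignment. Indeed, its squared distance to $\mu(S)$ is $\sigma^2(1-1/|S|)$, while the mean of any other cell has $f_y$-coordinate zero. No cell will ever be empty in a good run, so these means are the only competing centers.

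**Lemma 5.4.** *In a good run, $P^0$ has the following form. Each seeded anchor, mirror or decoy is divided among its own seeds. These seeds receive nothing else, except that $o$ goes to an anchor seed. The sink of label $g$ receives $U_g$. The cell of each carrier consists of a nonempty family of bundles from one body cluster, together with their images in all unseeded mirrors.*

*Proof.* By separability, each point of a seeded cluster chooses a seed in that cluster. A point of an unseeded cluster gives score at most $1+\sigma^2$ to every body seed, and at least $R^2+\sigma^2$ to every other seed. It therefore chooses a body seed. Unless it is a mirror point, rules 2 and 3 send it to the sink of its label.

Now consider an image of a bundle $B$ in an unseeded mirror. At $\varepsilon=0$, the score of a body seed $p$ is a constant minus
$$2\sigma^2\,\mathbf 1[p\in B]+2\tau\,\mathbf 1[p\text{ is in cluster }i(B)]+2\tau^2\,\mathbf 1[p\text{ has the label of }B].$$
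So the image chooses the seed in $B$ if there is one. Otherwise it chooses the seed of least $\omega$ in cluster $i(B)$ if there is one, and otherwise the sink. The points of $B$ make exactly the same choice.

Finally, $o$ gives an anchor seed the score $R^2(1-2/r)+\sigma^2<1+\sigma^2$, and gives every other seed at least $1+\sigma^2$. □

Next, all centers seeded in the body leave the core.

**Lemma 5.5.** *In a good run, for every $t\ge1$, the union of the anchor cells of $P^t$ is the core. The other cells are nonempty and do not depend on $t\ge1$. Each of them is a set $U_g$, a subset of one decoy, or a set of mirror points.*

*Proof.* Let $w\ge1$ be the number of unseeded mirrors, and let $\bar e$ be the average of their vectors $e_i$. We maintain the following facts about $P^{t-1}$ and its centers. Seeded decoys and seeded mirrors are unions of nonempty cells. Sink $g$ holds $U_g$. The centers of anchor cells lie in the convex hull of the core. Each carrier is at
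$$\theta L\bar e+(1-\theta)e_i+\frac\sigma{|F|}\sum_{B\in F}f_B,\tag{4}$$
where $i$ is its body cluster and $F$ is its family of bundles. These families are nonempty and disjoint. The number $\theta$ equals $w/(b+w)$ for $t=1$ and equals 1 afterwards, so always $\theta/w\ge1/k$.

Lemma 5.4 gives these facts for $t=1$. We now compute $P^t$.

*Decoys.* Unseeded decoys stay by Lemma 5.2. In a seeded decoy $i$, each point is within less than $\sigma$ of its center. The other centers in that decoy are at least $\sigma$ away, and all remaining centers have $e_i$-coordinate zero. So these points stay too.

A cell holding decoy points has a mean whose component in the decoy directions has norm at least $\Lambda/K=4L$. Every non-decoy point is within $L+3$ of an anchor cell's center. So no such point chooses a sink or a cell in a decoy.

*The core.* Core points have norm less than 2, so they are within less than 4 of every anchor cell's center. Carriers, and centers in seeded mirrors, have a component of norm at least $L/k=4$ in the mirror directions. So core points choose anchor cells.

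*Seeded mirrors.* Each mirror is a regular simplex in the coarse configuration. Its points stay by the argument used for seeded decoys.

*Unseeded mirrors.* The squared distance from an image of $B$ to the carrier (4) is
$$L^2\Big(1-\frac{2\theta-\theta^2}w\Big)+(1-\theta)^2+\sigma^2\Big(1\mp\frac1{|F|}\Big),$$
with the minus sign exactly when $B\in F$. This is at most $L^2-L^2/k+2<L^2$. Centers of anchor cells and centers in seeded mirrors are at distance at least $L$. So the image chooses a carrier.

If $B$ belongs to a carrier's family, all its $w$ images choose that carrier. Otherwise $t=1$ and these images lie in a sink's cell. They have identical distances to the carriers at $\varepsilon=0$, so by rule 3 they all choose the same one.

Each carrier's new cell therefore consists of the $w$ images of every bundle in a nonempty family. This gives (4) with $\theta=1$. From then on the families cover all bundles and do not change. □

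The dictator acts only on the division of the core.

**Lemma 5.6.** *In a good run no cell is ever empty. On input $Y$, each final anchor cell contains points of only one label. On input $X$, one final cell contains the whole body.*

*Proof.* Call the points of the body and of the unseeded anchors *free*. The mean of a pure anchor cell $S$ has squared norm $R^2+\sigma^2/|S|$. This is also its score for every core point of $Y$ outside that anchor.

*Input $Y$.* All anchor cells of $P^0$ are pure and keep their points. For a free point, the best coarse score is attained when $|S|=M$, that is, at the anchors with exactly one seed. Rule 2 selects those with the point's own label. Rule 3 then sends all free points of label $g$ to the same one.

The resulting cell $Q_g$ is a union of some number $\ell$ of whole clusters of size $M$. Their means are orthogonal and have squared norms below 2. Hence $\|\mu(Q_g)\|^2<2/\ell$, while $\langle y,\mu(Q_g)\rangle\ge1/\ell$ for $y\in Q_g$. So $y$ gives its own center a negative score. The centers of the other anchor cells are orthogonal to $y$ and have positive scores. Thus $P^2=P^1$.

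*Input $X$.* Let $D$ be the cell of the center that receives $o$ in $P^0$, and set $A=R^2(1-1/r)$. We show that at every step $o\in D$, all other anchor cells are pure, and
$$\|\mu(D)\|^2<R^2,\qquad\|\mu(D)-o\|^2<A.\tag{5}$$

For any nonempty subset $S$ of an anchor, $\mu(S)-o$ is orthogonal to $o$ and has squared norm $A+\sigma^2/|S|$. Initially $D=S\cup\{o\}$ for such a set $S$. Since $\sigma^2<A$,
$$\|\mu(D)-o\|^2=\Big(\frac{|S|}{|S|+1}\Big)^2\Big(A+\frac{\sigma^2}{|S|}\Big)<A.$$
Adding $\|o\|^2=R^2/r$ gives the other inequality in (5).

Suppose that the claim holds at some step. Pure cells keep their points, and $o$ stays in $D$ by the second inequality in (5). All coordinates are nonnegative, so every point gives $\mu(D)$ a score below $R^2$. Any other core point therefore chooses either $D$ or a pure cell inside its own anchor. Thus the other anchor cells remain pure, and all free points go to $D$.

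The new set $D\setminus\{o\}$ consists of mutually orthogonal pieces of clusters, each making up at most a $1/b$ fraction of it. Its mean has squared norm at most $2/b\le2/r$. Also $\|o\|^2\le2/r$. By convexity $\|\mu(D)\|^2\le2/r$, and by nonnegativity $\|\mu(D)-o\|^2\le4/r<A$. This restores (5). □

### 5.3 The best of many runs

Among exponentially many runs, many may fail to be good. We must show that the cheapest run is not one of them.

**Lemma 5.7.** *On either input, if $n\le e^{ck}$, the run returned by $\mathcal A_n$ is good with probability $1-o(1)$.*

*Proof.* By Lemma 5.5, a good run costs exactly $m\Lambda^2(u-H)$ in the decoy directions. In all other directions, including the perturbations, it costs at most $4L^2|X|<m\Lambda^2$. By Lemma 5.2, it is cheaper than every run with larger $u$. It suffices to show that all runs attaining the least value of $u$ are good. Let $\pi_v=\Pr[u=v]$.

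*Step 1: $\pi_v\le\kappa\pi_{v-1}$ for $v\ge1$, where $\kappa=kK$.* Call a seed a *first hit* if it is the earliest seed in some decoy. Since $j<k$, some seed is not a first hit. Redrawing one uniformly chosen seed preserves the distribution of the seeds. When $u\ge1$, with probability at least $1/(kK)$ this moves a seed that is not a first hit into an unseeded decoy, lowering $u$ by one.

*Step 2: no run has $u<\sqrt k$.* Let $p$ be the probability that a seed falls in a given decoy. Then $kp\to\rho$ and $1-jp\to\gamma$. The probability $\pi_0$ is $k!$ times the coefficient of $\zeta^k$ in $(e^{p\zeta}-1)^je^{(1-jp)\zeta}$. All coefficients are nonnegative, so evaluation at $\zeta=\lambda k$ gives
$$\pi_0\le\frac{k!\,(e^{p\lambda k}-1)^je^{(1-jp)\lambda k}}{(\lambda k)^k}=\exp\Big(-k\big[1+\ln\lambda-\lambda-x\ln(1-e^{-\rho\lambda})\big]+o(k)\Big).$$
Choose $\lambda$ so that the bracket exceeds $c$. By Step 1,
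$$n\Pr[u<\sqrt k]\le nk\kappa^{\sqrt k}\pi_0=e^{-\Omega(k)}.$$

*Step 3: $\Pr[\text{not good}\mid u=v]=O(k^{-6})$ uniformly for $v\ge\sqrt k$.* Given $u=v$, the unseeded decoys form a uniformly random $v$-subset of the decoys. They miss some label with probability at most $He^{-v/(2H)}$.

Condition further on the indices and values of the first hits. The remaining seeds number at least $k-j$. They are independent, and each is uniform on the non-decoy points together with the decoys hit earlier. Each thus avoids the decoys with probability at least $1-jp$. By Chernoff's bound, the number $N$ of non-decoy seeds is at least $\gamma(k-j)/2$, except with probability $e^{-\Omega(k)}$.

Given only $u$ and $N$, the non-decoy seeds are independent and uniform on the non-decoy points. Each lands in a given non-decoy cluster with probability $\Theta(1/k)$. For $N=\Theta(k)$, the following counts therefore have expectation $\Omega(r/H)$:

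- the unseeded mirrors;
- the body seeds with a given label;
- the anchors with a given label and exactly one seed.

Changing one seed changes each count by at most 2. By the bounded differences inequality [10], a count falls below half its mean with probability at most $\exp(-\Omega(r^2/(H^2k)))=\exp(-\Omega(k^{1/4}))$.

Finally, $o$ is a seed with conditional probability at most $k/M$. Given the cluster of every seed, some two seeds coincide or share a bundle with probability at most $k^2\max\{b/M,1/m\}=O(k^{-6})$.

*Step 4: the minimizers are good.* A run with $u=v$ attains the minimum only if none of the other runs has $u=v-1$. So the probability that a run with $u\ge\sqrt k$ attains the minimum and is not good is at most
$$O(k^{-6})\sum_{v\ge\sqrt k}n\pi_v(1-\pi_{v-1})^{n-1}\le O(k^{-6})\,k\kappa=O(k^{-3}).$$
Here we used Step 1 and the inequality $nq(1-q)^{n-1}\le1$ for $q\in[0,1]$. Together with Step 2, this proves the lemma. □

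Part (b) of Theorem 4.1 follows. With probability $1-o(1)$, both returned runs are good. By Lemmas 5.5 and 5.6, each cell of $\mathcal A_n(Y)$ lies within one label or within the mirrors, and so has $O(k^{-1/8}|Y|)$ points. Thus only an $o(1)$ fraction of pairs lie together in $\mathcal A_n(Y)$, and the same is true of $C$. In $\mathcal A_n(X)$, all pairs of body points lie together, and they make up a $\gamma^2-o(1)$ fraction of all pairs.

## 6 Methods that Limit Dictators

### 6.1 Randomized Lloyd with many restarts

If large cells cover much of the data, then a bounded number of data points can serve that portion at no more than twice the cost of those cells. We show that some run seeds near these points, seeds every cluster far from them, and seeds enough of the remaining clusters to make up the factor of two.

**Lemma 6.1.** *Fix $\gamma\in(0,1)$ and let $\lambda=\lambda_\gamma$. In a regular sequence, let $G$ be a family of $\gamma k+O(1)$ clusters. Let $E$ be the event that all seeds lie in $Y$, every cluster outside $G$ is seeded, and at most $e^{-\lambda}|G|+k^{2/3}$ clusters of $G$ are unseeded. Then $\Pr[E]\ge e^{-kI_1(\gamma)-o(k)}$.*

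*Proof.* Since $\alpha s<1$, we have $|O|=o(|Y|)$. So all seeds lie in $Y$ with probability $e^{-o(k)}$. Given this, a vector of seed counts $(n_1,\dots,n_k)$ with sum $k$ has probability $k!\,k^{-k}/\prod_in_i!$.

Let $\nu$ be the law of independent Poisson$(\lambda)$ counts, each conditioned to be positive if its cluster is outside $G$. For every vector allowed by $E$, the ratio of the probability above to its probability under $\nu$ is
$$k!\,(\lambda k)^{-k}e^{\lambda k}(1-e^{-\lambda})^{k-|G|}\ge e^{-kI_1(\gamma)-o(k)}.$$

By (3), the sum of the counts has mean $k+O(1)$ under $\nu$. The counts follow two fixed distributions, each with finite variance and span one. By the local central limit theorem, their sum equals $k$ with probability $\Omega(k^{-1/2})$. By Hoeffding's inequality, the bound on the number of zeros fails with probability at most $e^{-2k^{1/3}}$. The allowed vectors therefore have $\nu$-probability $\Omega(k^{-1/2})$. □

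*Proof of Theorem 4.3.* Write $\Gamma=\Gamma(\gamma)$, $\lambda=\lambda_\gamma$ and $m=|Y|/k$. Fix $\xi>0$. We show that the distance is at most $\Gamma^2+5\xi$ with probability $1-o(1)$, and we may assume that this number is below 1.

Let $\ell=\lfloor(\Gamma+\xi)k\rfloor\le k$. For a nonempty $Z\subseteq Y$ with $|Z|\le1/\xi$, let $d_i(Z)$ be the least squared distance between a point of $C_i$ and a point of $Z$. Let $\Phi(Z)$ be $m$ times the sum of the $\ell$ smallest values $d_i(Z)$, and let $\Phi=\min_Z\Phi(Z)$. At most $1/\xi$ clusters meet $Z$, so $\Phi\ge m(\ell-1/\xi)\alpha^2s^2$. By regularity,
$$s^2|Y|+|O|=o(\Phi).\tag{6}$$

*A distant output is expensive.* Suppose that $\Delta(P|Y,C)>\Gamma^2+5\xi$. At most a $1/k$ fraction of pairs lie together in $C$. So for large $k$,
$$\sum_{S\in P|Y}(|S|/|Y|)^2>\Gamma^2+4\xi.$$
Call $S$ large if $|S|\ge\xi|Y|$. The other cells contribute at most $\xi$ to this sum. Since $\Gamma^2+3\xi\ge(\Gamma+\xi)^2$, the large cells contain at least $\ell m$ points.

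By (1), each large cell $S$ contains a point $z_S$ with
$$\sum_{y\in S}\|y-z_S\|^2\le2\sum_{y\in S}\|y-\mu(S)\|^2.$$
These points form a set $Z$ of size at most $1/\xi$. Any $\ell m$ points of $Y$ have total squared distance at least $\Phi(Z)$ from $Z$. Therefore $\mathrm{COST}(P)\ge\Phi/2$.

*Some run is cheap.* Now fix a set $Z$ attaining $\Phi$, and write $d_i=d_i(Z)$. Let $G$ consist of the $\lfloor\gamma k\rfloor$ clusters with the smallest $d_i$, with those that meet $Z$ removed. Since $\lfloor\gamma k\rfloor\le\ell$,
$$m\sum_{i\in G}d_i\le\Big(\frac\gamma{\Gamma+\xi}+o(1)\Big)\Phi.$$

The event $E$ of Lemma 6.1 is symmetric in the clusters of $G$. Given $E$, each of them is therefore unseeded with probability at most $e^{-\lambda}+o(1)$. Let $T=m\sum d_i$, summed over the unseeded clusters. Since $\gamma e^{-\lambda}\le\Gamma/2$,
$$\mathbb E[T\mid E]\le\Big(\frac{\Gamma}{2(\Gamma+\xi)}+o(1)\Big)\Phi.$$
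By Markov's inequality, there is a constant $\eta>0$ such that $T\le(1/2-\eta)\Phi$ with conditional probability at least $\eta$.

On $E$, every cluster meeting $Z$ is seeded. A point of an unseeded cluster $C_i$ is thus within $\sqrt{d_i}+2s\le(1+2/\alpha)\sqrt{d_i}$ of a seed. When also $T\le(1/2-\eta)\Phi$, (6) shows that for large $k$ the run costs at most
$$(1+2/\alpha)^2T+s^2|Y|+|O|<\Phi/2.$$
Each run achieves this with probability at least $e^{-kI_1(\gamma)-o(k)}$. Since $c>I_1(\gamma)$, some run does so with probability $1-o(1)$. The returned partition then costs less than $\Phi/2$, so its restriction to $Y$ is within $\Gamma^2+5\xi$ of $C$. □

### 6.2 Furthest-centroid initialization

This initialization starts from any input point and repeatedly adds the input point furthest from the seeds already chosen.

*Proof of Theorem 4.5.* Let $C$ be the given clustering, with diameter $s$, and let $m=|Y|/k$ and $t=|O|$. Let $D$ be the largest distance from a point of $X=Y\cup O$ to its nearest seed. By the greedy choice, any two seeds are at least $D$ apart [6]. Put $\ell=\max\{\alpha s,D/2\}$.

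If $D\le s$, let $Y'=Y$. If $D>s$, no cluster has two seeds, so at most $t$ clusters are unseeded. In that case let $Y'$ be the union of the seeded clusters. Points in different seeded clusters are at distance at least $\max\{\alpha s,D-2s\}$, which is at least $\ell$ because $\alpha\ge2$.

In both cases, $|Y\setminus Y'|\le tm$, the clusters in $Y'$ are at least $\ell$ apart, and every point of $Y'$ is within $s$ of a seed. The output $P$ therefore satisfies
$$\mathrm{COST}(P|Y)\le s^2|Y|+2tmD^2\le\ell^2|Y|\Big(\frac1{\alpha^2}+\frac{8t}k\Big).$$

By (1), each pair from different clusters of $Y'$ that shares a cell contributes at least $\ell^2/|Y|$ to this cost. So there are at most $|Y|^2(\alpha^{-2}+8t/k)$ such pairs. At most $|Y|^2t/k$ pairs meet $Y\setminus Y'$, and at most a $1/k$ fraction of pairs lie inside a cluster. Since $\binom{|Y|}2\ge|Y|^2/4$,
$$\Delta(P|Y,C)\le\frac4{\alpha^2}+\frac{36t+1}k.$$
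The same bound with $t=0$ applies to the output on $Y$. The triangle inequality completes the proof. □
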